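# The Computational Value of a Stability Margin in Coalition Formation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Wooldridge learn group-stable partitions from noisy feedback with the help of an oracle that optimizes over all partitions. Their regret guarantees concern games in which some partition is stable with a *margin* $\varepsilon$. We ask how much computation this margin saves, and answer up to a constant factor in the exponent. Consider $n$ agents with symmetric pairwise utilities in $[-1,1]$, a margin $\varepsilon\ge1$, and deviating groups of any fixed maximum size $k\ge2$. We give a randomized algorithm that finds all partitions with margin $\varepsilon$ in time $(1+n/\varepsilon^2)^{O(n)}\,\mathrm{poly}(n)$. Under the randomized Gap Exponential Time Hypothesis, time $(1+n/\varepsilon^2)^{\Omega(n)}$ is needed even to distinguish games with such a partition from games with no stable partition. Thus exhaustive search is essentially optimal at margin $n^{0.49}$, the cost is $2^{\Theta(n)}$ at margin $\sqrt n$, and polynomial time begins at margin $n/\sqrt{\log n}$. The same expression gives the time per round needed for online learning with logarithmic regret.

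## 1 Introduction

A laboratory director reorganizes her research teams. She wants an arrangement from which no few colleagues would break away together. She also believes that a clear-cut arrangement exists, in which every such move would cost one of the movers a great deal. Does this belief help her find a stable arrangement?

Cohen and Wooldridge [6] formalize clear-cut arrangements through *$(\varepsilon,k)$-strong Nash stability*. Their learner must tell games that have a partition with margin $\varepsilon$ from games that have no $k$-strongly Nash stable partition, and it is not scored on the games in between. The search over partitions is delegated to an oracle, and they show that the local search replacing it in their experiments has no uniform additive guarantee.

Known hardness results for stable partitions [2, 9] do not say how expensive this task is, because they do not address the gap between the two kinds of games. We therefore study the running time as a function of the margin.

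**Our Contributions.** For utilities in $[-1,1]$, the answer is governed by
$$\Phi=\Phi(n,\varepsilon):=n\ln\left(1+n/\varepsilon^2\right).$$
We list all partitions with margin $\varepsilon$ in time $e^{O(\Phi)}\mathrm{poly}(n)$, with no restriction on the number of coalitions (Section 3). Our main result is a matching lower bound under randomized Gap-ETH (Section 4). For every fixed $k\ge2$, the two bounds give the following picture.

| Margin | Running time |
|---|---|
| $1\le\varepsilon\le n^{1/2-a}$, for fixed $a>0$ | $n^{\Theta(n)}$ |
| $\varepsilon=\Theta(\sqrt n)$ | $2^{\Theta(n)}$ |
| $\sqrt n\le\varepsilon=o(n/\sqrt{\log n})$ | $2^{\Theta(n^2/\varepsilon^2)}$ |
| $\varepsilon=\Omega(n/\sqrt{\log n})$ | polynomial |

We then remove the oracle from the learner of [6], keeping its logarithmic regret. No learner with polynomially sublinear regret can be substantially faster, even with noiseless feedback (Section 5).

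**Related Work.** Without a margin, core existence in symmetric additively separable games is NP-hard [2], and finding a Nash stable partition is PLS-complete [9]. Fine-grained bounds are known in terms of treewidth [11].

The closest algorithms come from clustering. Building on exhaustive sampling [1], Bilu et al. [4] find locally stable cuts of dense graphs by guessing the sides of a random sample. Balcan et al. [3] use a similar idea to list clusterings. For two coalitions, the argument of [4] takes time $n^{O(n^2/\varepsilon^2)}$ in our setting, which is polynomial only for linear margins. We also guess samples, but we take them from the shrinking set of misplaced agents.

Huang and Sellke [12] prove low-degree hardness of finding local optima with margin of order $\sqrt n$ in random spin glasses. Our bound concerns worst-case games, all algorithms and all margins. Golowich [10] obtains lower bounds with a nearly quadratic dependence on the inverse accuracy in the exponent, for mixed equilibria and free games.

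Our reduction adapts four earlier ideas:

- amplifying many violated equations by signed sums [5];
- compressing an integer system by a logarithmic factor [13];
- storing a pattern in a two-layer network [14];
- the cyclic non-existence example for coordination games [16].

## 2 Preliminaries

A *game* has agents $N=[n]$ and rational utilities $v_{i,j}=v_{j,i}\in[-1,1]$ of polynomial bit length, with $v_{i,i}=0$. For any $S\subseteq N$, let $u_i(S)=\sum_{j\in S}v_{i,j}$. We write $\pi(i)$ for the coalition of $i$ in a partition $\pi$. A *deviation* of a nonempty group $C$ from $\pi$ is a partition $\pi'$ that agrees with $\pi$ on $N\setminus C$ and has $\pi'(i)\ne\pi(i)$ for all $i\in C$.

**Definition 1** ($(\varepsilon,k)$-Strong Nash Stability [6])**.** *Let*
$$\mathrm{Gap}_k(\pi)=\min_{|C|\le k}\ \min_{\pi'}\ \max_{i\in C}\,\big[u_i(\pi(i))-u_i(\pi'(i))\big],$$
*where $\pi'$ ranges over the deviations of $C$. Let $\mathtt{SNS}_{\varepsilon,k}$ be the set of partitions with $\mathrm{Gap}_k(\pi)\ge\varepsilon$. The members of $\mathtt{SNS}_{0,k}$ are called $k$-strongly Nash stable.*

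We assume $1\le\varepsilon\le n$. Clearly $\mathrm{Gap}_k\le\mathrm{Gap}_1$, and Appendix A proves a partial converse.

**Observation 1.** *If $\mathrm{Gap}_1(\pi)\ge0$, then $\mathrm{Gap}_k(\pi)\ge\mathrm{Gap}_1(\pi)-(k-1)$.*

Our lower bounds assume the randomized Gap Exponential Time Hypothesis [7, 15]. A *formula of size $\nu$* is a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses, all nonempty.

**Hypothesis (Gap-ETH).** *There are constants $\gamma,\delta\in(0,1)$ and $D_0\ge3$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{\gamma\nu})$. Given a formula of size $\nu$ in which each variable occurs at most $D_0$ times, decide whether it is satisfiable or every assignment falsifies at least $2\delta\nu$ clauses.*

The occurrence bound loses no generality, since one can branch on the at most $3\nu/D_0$ variables that exceed it.

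## 3 Listing All Partitions with a Given Margin

Suppose that we hold a rough copy of a partition with margin $\varepsilon$. An agent can recognize her true coalition once she knows, to accuracy of order $\varepsilon$, what the misplaced agents contribute to her utilities. Algorithm 1 guesses these contributions, using the following distribution.

**Lemma 3.1** (Guessing a Set)**.** *Let $\lambda=\Phi/n$. There is a polynomial-time samplable distribution $\mathcal F$ on $\mathbb R^N$ that outputs $0$ with probability at least $1/3$ and has the following property. For every $D\subseteq N$, with probability at least $\frac13e^{-O(\lambda|D|)}$, a draw $f$ satisfies $|f_i-u_i(D)|<\varepsilon/4$ for all but at most $|D|/4$ agents $i$.*

> **Algorithm 1** Guess-and-Correct
>
> 1. Draw $K$ uniformly from $[\lfloor n/\varepsilon\rfloor+1]$, and set $X_1=\dots=X_K=\emptyset$.
> 2. Repeat $\lceil\log_2(4n/\varepsilon)\rceil+2$ times:
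>    - draw independent $f^a,g^a\sim\mathcal F$ for each $a\in[K]$;
>    - simultaneously assign every agent $i$ to an index $a$ maximizing $u_i(X_a)+f^a_i-g^a_i$;
>    - let $X_a$ be the set of agents assigned to $a$.
> 3. Output the nonempty sets $X_a$.

**Theorem 3.2** (Listing)**.** *For every $\eta\in(0,1/2)$, repeated runs of Algorithm 1 compute $\mathtt{SNS}_{\varepsilon,1}$ with probability at least $1-\eta$, in time $e^{O(\Phi)}n^{O(1)}\log(1/\eta)$.*

*Proof sketch.* Fix a target partition. If $m$ agents are misplaced, an iteration halves this number with probability $e^{-O(K+\lambda m)}$. The terms $\lambda m$ form a geometric series, so a run finds the target with probability $e^{-O(\Phi)}$ (Appendix A).

A partition has $n^{O(k)}$ deviations by at most $k$ agents. Filtering the list therefore yields $\mathtt{SNS}_{\varepsilon,k}$ in time $e^{O(\Phi)}n^{O(k)}$. If $k\le\varepsilon+1$ and any $k$-strongly Nash stable partition will do, Observation 1 makes the filtering unnecessary.

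## 4 A Matching Lower Bound

**Theorem 4.1** (Lower Bound)**.** *Under Gap-ETH, there is $c>0$ with the following property. Let $\varepsilon(n)=o(n/\sqrt{\log n})$ be a nondecreasing positive integer function computable in time $n^{O(1)}$, and let $2\le k\le\max\{\varepsilon(n),n^{1/3}\}$ for large $n$. No bounded-error randomized algorithm running in time $e^{c\Phi}n^{O(1)}$ distinguishes games with $\mathtt{SNS}_{2\varepsilon,k}\ne\emptyset$ from games with $\mathtt{SNS}_{0,2}=\emptyset$.*

*Proof sketch.* Large cliques create $\Theta(P)$ fixed coalitions, called rooms. Here $P$ is a small power of $n/\varepsilon^2$, or a large constant if that is greater. Four kinds of agents move between rooms.

- *Carriers* encode an assignment to a formula. A carrier has a different meaning in each room, so her position conveys $\Omega(\log P)$ bits.
- *Memory agents* have random $\pm1$ utilities for carriers. When they best-respond to the carriers, they hold almost all carriers in place with a large margin. The reduction guesses the few exceptions.
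- *Comparators* leave their home room when a random combination of consistency equations is far from zero.
- *Counters* react to the departure of many comparators by entering a cycle of pairwise deviations.

A satisfiable formula gives a game with a large margin only with exponentially small probability, but the exponent is small enough to allow repetition. Margins beyond $\sqrt n$ are reached by cloning agents (Appendix B).

By Observation 1, $\mathtt{SNS}_{1,1}\subseteq\mathtt{SNS}_{0,2}$. The same lower bound therefore holds for finding a Nash stable partition with margin $1$ when one with margin $\varepsilon$ is promised.

## 5 Online Learning without an Oracle

In round $t$ of the model of [6], the learner forms a partition $\pi^t$ and announces whether a stable partition exists. It then observes each utility within a coalition, with independent mean-zero $\sigma^2$-subgaussian noise. Three quantities are measured over $T$ rounds.

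- The error $\mathcal E^{\exists}$ is the expected number of negative announcements when $\mathtt{SNS}_{\varepsilon,k}\neq\emptyset$.
- The error $\mathcal E^{\nexists}$ is the expected number of positive announcements when $\mathtt{SNS}_{0,k}=\emptyset$.
- The regret is $\mathcal R=\mathbb E\sum_t(\varepsilon-\mathrm{Gap}_k(\pi^t))^+$ when $\mathtt{SNS}_{\varepsilon,k}\neq\emptyset$.

Let $\Delta_\star=\max_\pi\mathrm{Gap}_k(\pi)-\varepsilon$ and $\kappa_n=2(2n-3)$, and let $\Gamma\le\varepsilon+2n$ be the largest regret of one round.

**Theorem 5.1** (Learning Upper Bound)**.** *Fix $\beta>2$. There is a learner that does not know $T$, uses $e^{O(\Phi)}n^{O(k)}\log(2t)$ arithmetic operations in round $t$, and has $\mathcal E^{\nexists}\le n(n-1)/(\beta-2)$. If $\Delta_\star>0$ and $T\ge2$, it also has $\mathcal E^\exists\le U$ and $\mathcal R\le\Gamma U$, where*
$$U=\binom n2\left\lceil\frac{2\kappa_n^2\sigma^2\beta\ln T}{\Delta_\star^2}\right\rceil+\frac{n(n-1)}{\beta-2}+O\!\left(\Big(1+\frac{\sigma^2n^2}{\varepsilon^2}\Big)\log n\log T\right).$$

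The first two terms are those obtained in [6] with an exact oracle. The last pays for estimating the utilities well enough to build a list of candidates.

**Theorem 5.2** (Learning Lower Bound)**.** *Assume Gap-ETH, fix $k\ge2$ and $a>0$, and let $c$ and $\varepsilon(n)$ be as in Theorem 4.1. No learner using time $e^{c\Phi}(nt)^{O(1)}$ in round $t$ guarantees either of the bounds*
$$\max\{\mathcal E^\exists,\mathcal E^\nexists\}\le n^{O(1)}T^{1-a},\qquad\mathcal R\le n^{O(1)}T^{1-a}.$$
*This holds even without noise, and even if $\mathcal E^\exists$ and $\mathcal R$ must be bounded only when $\Delta_\star\ge\varepsilon$.*

Both theorems are proved in Appendix C.

## 6 Conclusions, Limitations, and Future Work

Under Gap-ETH, a margin $\varepsilon$ brings the cost of finding or learning a group-stable partition to $(1+n/\varepsilon^2)^{\Theta(n)}$, up to polynomial factors. The constants in our two exponents are far apart, and we make no claim of practical efficiency. Our bounds match for fixed $k\ge2$ and, for the offline problem, for $2\le k\le\varepsilon$. Larger groups remain open, as do a deterministic version of Theorem 3.2 and a proof of Theorem 4.1 from ETH alone.

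## A Proofs for Sections 2 and 3

### A.1 Proof of Observation 1

Consider a deviation $\pi'$ of a group $C$ with $|C|\le k$. For $i\in C$, let $S_i$ be the coalition of $\pi$ that contains the non-deviators in $\pi'(i)$. Let $S_i=\emptyset$ if there are none.

Suppose that $S_i\cup\{i\}\ne\pi(i)$ for some $i\in C$. Joining $S_i$ is then a unilateral deviation, so $u_i(S_i)\le u_i(\pi(i))-\mathrm{Gap}_1(\pi)$. The sets $\pi'(i)\setminus\{i\}$ and $S_i$ differ only in members of $C\setminus\{i\}$. Hence $i$ loses at least $\mathrm{Gap}_1(\pi)-(k-1)$.

Otherwise, $\pi'$ arises from $\pi$ by merging singletons. Any two singletons of $\pi$ have mutual utility at most $-\mathrm{Gap}_1(\pi)$, so each merged agent loses at least $\mathrm{Gap}_1(\pi)$. □

### A.2 Proof of Lemma 3.1

Since $\varepsilon\ge1$, concavity of the logarithm gives
$$\varepsilon\lambda\ge\ln(1+n/\varepsilon)\ge\ln2.\tag{1}$$
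The distribution $\mathcal F$ uses each of three rules with probability $1/3$.

1. Output $0$.
2. Draw $j\in[n]$, giving each $j$ probability at least $2^{-j}$. Draw a uniform $j$-subset $S$ and output $(u_i(S))_i$.
3. Draw $\hat m$ uniformly from the first $\lceil8n/\varepsilon\rceil$ positive multiples of $\varepsilon/8$. Let $s=\lceil128(\hat m/\varepsilon)^2\ln(32n/\hat m)\rceil$. Draw independent uniform agents $j_1,\dots,j_s$ and output $f_i=(\hat m/s)\sum_hv_{i,j_h}$.

Let $m=|D|$. If $m<\varepsilon/4$, the first rule succeeds. Otherwise put $w=\ln(2en/m)$. If $w\le2\lambda$, the second rule draws $S=D$ with probability at least $2^{-m}/\binom nm\ge e^{-mw}\ge e^{-2\lambda m}$.

Now let $w>2\lambda$ and consider the third rule. By (1) and $m\ge\varepsilon/4$, it draws $\hat m\in[m,m+\varepsilon/8)$ with probability $e^{-O(\lambda m)}$. In that case $\hat m\le2m$ and $s=O(m^2w/\varepsilon^2)$. All samples lie in $D$ with probability $(m/n)^s\ge e^{-sw}$. We have $sw=O(\lambda m)$, because
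$$\frac{mw^2}{\varepsilon^2}=2e\,\frac n{\varepsilon^2}\,w^2e^{-w}=O\Big(\frac n{\varepsilon^2}e^{-w/2}\Big)=O\Big(\frac{n/\varepsilon^2}{1+n/\varepsilon^2}\Big)=O(\lambda).$$

Conditioned on these events, the samples are independent and uniform in $D$. Thus $|\mathbb Ef_i-u_i(D)|\le\hat m-m<\varepsilon/8$, and Hoeffding's inequality gives
$$\Pr\big[|f_i-\mathbb Ef_i|\ge\varepsilon/8\big]\le2e^{-s\varepsilon^2/(128\hat m^2)}\le\frac m{8n}.$$
By Markov's inequality, at most $m/4$ agents fail with probability at least $1/2$. By (1), this factor is also $e^{-O(\lambda m)}$. □

### A.3 Proof of Theorem 3.2

Fix $\pi=\{S_1,\dots,S_K\}\in\mathtt{SNS}_{\varepsilon,1}$. Members of a non-singleton coalition have utility at least $\varepsilon$, so such a coalition has more than $\varepsilon$ members. If $\varepsilon>1$, there is at most one singleton. Hence $K\le n/\varepsilon+1$, and the algorithm draws the right $K$ with probability at least $1/(n/\varepsilon+1)$.

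Call $i\in S_a$ *misplaced* if $i\notin X_a$. Suppose that $m$ agents are misplaced before an iteration. The $2K$ sets $S_a\setminus X_a$ and $X_a\setminus S_a$ have total size at most $2m$. So, with probability at least $3^{-2K}e^{-O(\lambda m)}$, every $f^a$ satisfies Lemma 3.1 for $S_a\setminus X_a$ and every $g^a$ satisfies it for $X_a\setminus S_a$. All but $m/2$ agents then have
$$|u_i(X_a)+f_i^a-g_i^a-u_i(S_a)|<\varepsilon/2\quad\text{for all }a.\tag{2}$$
Since $\mathrm{Gap}_1(\pi)\ge\varepsilon$, these agents are assigned correctly.

If this happens in every iteration but the last, fewer than $\varepsilon/4$ agents remain misplaced. With probability at least $3^{-2K}$, all draws in the last iteration are zero, and then (2) holds for everyone.

The successive values of $m$ sum to at most $2n$. By (1), the product of $K$ and the number of iterations is $O(n\lambda)$. A run therefore outputs $\pi$ with probability at least $p=e^{-O(\Phi)}$.

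It follows that $|\mathtt{SNS}_{\varepsilon,1}|\le1/p$. So $\lceil p^{-1}\ln(1/(p\eta))\rceil$ runs find all its members with probability at least $1-\eta$. Other outputs are discarded by evaluating $\mathrm{Gap}_1$. □

## B Proofs for Section 4

We use the Erdős–Littlewood–Offord inequality [8] in the following form. If $Y$ is a sum of integers with independent uniform signs, and at least $q$ of the integers are nonzero, then
$$\Pr[|Y|\le w]\le(w+1)/\sqrt q.\tag{3}$$

### B.1 Room Games

A *room game* has agents with symmetric weights in $[-1,1]$ and a set of rooms. Each agent has a nonempty set of *admissible* rooms and a *bonus* for each of them. A *placement* puts every agent in an admissible room. Her utility is her bonus there plus her weights to the other occupants.

A placement has *margin* $\mu$ if every move of one agent to another admissible room costs her at least $\mu$. It is *2-stable* if no one or two agents can change rooms so that every mover gains.

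Two agents are *twins* if their mutual weight is positive and all their other data coincide. Twins share a coalition in every Nash stable partition. Indeed, if $i\in S$ and $j\in S'\neq S$, stability would give both $u_i(S)\ge u_j(S')+v_{i,j}$ and $u_j(S')\ge u_i(S)+v_{i,j}$.

**Lemma B.1.** *Consider a room game with $K$ rooms. Let $Z\ge K$ bound the number of agents and the absolute values of the bonuses. For every $n\ge100Z$, one can construct an $n$-agent game in polynomial time such that:*

*(a) a placement with margin $\mu\le Z$ yields a partition with $\mathrm{Gap}_1\ge\mu/K^2$;*

*(b) a partition in $\mathtt{SNS}_{0,2}$ yields a 2-stable placement in which twins share a room.*

*Proof.* Add agents, called *anchors*, to reach $n$ in total. Divide them into sets $A_R$, one per room, of sizes $A$ or $A+1$. Then $A\ge98Z/K$. Anchors have mutual utility $1/2$ within a set and $-1$ across sets.

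Divide the original weights by $K^2$, and let $z=Z/K^2$. An original agent with bonus $b$ for an admissible room $R$ has utility $(4z+b/K^2)/|A_R|$ for each member of $A_R$. She has utility $0$ for the anchors of inadmissible rooms.

Suppose that her coalition contains exactly the anchors of one admissible room. Her utility is then $4z$ plus $K^{-2}$ times her utility in the room game, and hence at least $2z$. In a coalition with no anchors of her admissible rooms, it is at most $z$. An anchor receives between $0$ and $5zZ/A\le A/100$ from original agents.

For (a), join each $A_R$ with the occupants of $R$. An original agent loses at least $\min\{\mu/K^2,z\}=\mu/K^2$ by deviating. An anchor has utility at least $(A-1)/2\ge z$, and at most $0$ after deviating.

For (b), each $A_R$ consists of twins and so stays together. If two such sets shared a coalition, their members would have utility at most $A/2-A+A/100<0$ and would leave. Every original agent is therefore with the anchors of one admissible room. This defines a placement, and any profitable move in it would be a profitable deviation in the game. Twins of the room game remain twins. □

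### B.2 The Construction

Let $B=3+\lceil12/\delta\rceil$ and $M=10^5$. Let $\ell_0$ be a sufficiently large constant, depending only on $\gamma,\delta,D_0$. For integers $\ell\ge\ell_0$, $r\ge1$ and $d$, put
$$P=7^\ell,\qquad\nu=\ell Pd,\qquad\tau=\lfloor\sqrt d/P^B\rfloor.$$
We require $d\ge P^{2B}$, so that $\tau\ge1$. Consider a formula with exactly $\nu$ variables and $\nu$ clauses, each variable occurring at most $D_0$ times. For padding, we allow unused variables and dummy clauses that have no variables and are always true.

**Rooms and blocks.** There are $P$ *left* rooms, $P$ *right* rooms, and three *spare* rooms $S_0,S_1,S_2$. Divide the clauses into blocks of $\ell$, and give $d$ blocks to each left room. Do the same with the variables and the right rooms.

A *state* of a clause block chooses a satisfying local assignment for each of its clauses. A state of a variable block assigns values to its variables. Every block has between $1$ and $P$ states. All weights and bonuses not specified below are zero.

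**Carriers.** There are $Pd$ left and $Pd$ right *carrier classes*. Each consists of $r$ twins with mutual weight $1$, whose admissible rooms are all rooms of their side. For each such room, the class independently receives a *label* $(g,\omega)$. Here $g$ is a uniform block of that room and $\omega$ is a uniform state of $g$.

Given a placement $x$ of the carrier classes, let $\xi_{g,\omega}$ count the classes placed in the room of $g$ whose label there is $(g,\omega)$.

**Equations.** Consider an occurrence of a variable, from block $g'$, in a clause from block $g$. It contributes three equations:
$$\sum_\omega\xi_{g,\omega}=1,\qquad\sum_\omega\xi_{g',\omega}=1,\qquad\sum_{\omega\text{ true}}\xi_{g,\omega}=\sum_{\omega\text{ true}}\xi_{g',\omega}.$$
The last two sums run over the states that make the variable true, in that clause's local assignment and in the variable block respectively. The three equations *belong* to the pair $(R,R')$ of rooms containing $g$ and $g'$. Repeated equations are counted separately, and there are at most $9\nu$ in total.

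For a pair $(R,R')$ with $E$ equations, draw $\lceil E/\ell\rceil$ independent *forms*. A form $L$ is $1/P$ times the sum of the residuals of these $E$ equations, taken with independent uniform signs. There are at most $9Pd+P^2\le10Pd$ forms. Each can be written as
$$L(x)=L_0+\sum_{j:\,x(j)=R}w_j+\sum_{j:\,x(j)=R'}w_j,$$
where $w_j$ is the coefficient of the label of class $j$ in $R$ or $R'$, according to its side. We have $|w_j|\le2D_0\ell/P\le1$ and $|L_0|\le6\ell d/P\le d$.

**Comparators.** For each form $L$ of $(R,R')$ and each $\theta\in\{-1,1\}$, add $r$ *comparators*. Their admissible rooms are their *home* $R$, with bonus $r(\theta L_0+\tau)$, and $R'$. They have weight $\theta w_j$ to the members of each left class $j$, and weight $-\theta w_j$ to the members of each right class $j$.

**Counters.** Each left room $R$ has three *counters*, indexed by $p\in\mathbb Z_3$. They have weight $1$ to each other and to all $N_R$ comparators whose home is $R$. Counter $p$ has three admissible rooms: $R$ with bonus $r\tau-N_R$, room $S_p$ with bonus $1/2$, and room $S_{p-1}$ with bonus $0$.

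When the carrier classes are placed according to $x$, a comparator's utility at home minus her utility in $R'$ is therefore
$$r(\theta L(x)+\tau)+h,\tag{4}$$
where $h\in\{0,1,2,3\}$ is the number of counters in $R$.

**Memory agents.** There are $2MPd$ *memory classes* of $r$ agents each. Their admissible rooms are all left and right rooms. The weight between members of memory class $a$ and carrier class $j$ is $W_{a,j}$, where the $W_{a,j}$ are independent uniform signs.

**Pinning.** Finally, each carrier or memory class is independently *pinned* with probability $1/2$. A pinned class keeps just one of its admissible rooms, chosen uniformly.

The resulting room game satisfies the assumptions of Lemma B.1 with $K=2P+3$ and $Z=10^6rPd$.

### B.3 Completeness

**Lemma B.2.** *There is an absolute constant $C_1$ such that, for a satisfiable formula, the room game has a placement with margin $r\tau$ with probability at least $2^{-C_1Pd}$.*

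*Proof.* *Placing the carriers.* A satisfying assignment gives each block $g$ a state $\omega_g$. Process the $Pd$ blocks of one side in turn. For block $g$, ask the unused classes of that side, one at a time, whether their label in the room of $g$ is $(g,\omega_g)$. Stop at the first positive answer and place that class in the room.

Unused classes have given only negative answers, all about other labels. Each query therefore succeeds with conditional probability at least $1/(Pd)$. With $i$ unused classes, a block finds one with probability at least $1-e^{-i/(Pd)}\ge i/(2Pd)$. Both sides thus succeed with probability at least $(2e)^{-2Pd}$.

The resulting placement $x$ has exactly $d$ classes in each left and right room, satisfies all equations, and is independent of $W$. We condition on it.

*Placing the memory agents.* Let $X_{a,R}=\sum_{j:x(j)=R}W_{a,j}$. These are independent sums of $d$ signs. Place memory class $a$ in a room $y(a)$ maximizing $X_{a,R}$, breaking ties uniformly at random. Call $a$ *bad* if its two largest values differ by less than $\tau$. By (3) and a union bound over pairs of rooms, this has probability at most $2P^2(\tau+1)/\sqrt{2d}\le1/P$.

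Let $\chi=\mathbb E\max_RX_{a,R}$. We claim that
$$\tfrac1{20}\sqrt{d\ln(2P)}\le\chi\le d.\tag{5}$$
Only the lower bound needs proof. Split the $d$ signs into $b=\lfloor\log_{16}(2P)\rfloor$ segments of length at least $d/(2b)$. By symmetry and the Paley–Zygmund inequality, a sum of $m$ signs is at least $\sqrt m/2$ with probability at least $3/32$. Hence $X_{a,R}\ge\sqrt{db/8}$ with probability at least $16^{-b}\ge1/(2P)$. The maximum over the $2P$ rooms reaches this value with probability at least $1/2$, and its negative part has mean at most $\sqrt d$. So $\chi\ge\sqrt{db/32}-\sqrt d$, which gives (5) for large $P$.

*Holding the carriers.* Let $F_{j,R}=\sum_aW_{a,j}\mathbb 1\{y(a)=R\}$. For $R=x(j)$, symmetry among rooms and among the $d$ classes in $R$ shows that each summand has mean $\chi/(2Pd)$. Hence $\mathbb EF_{j,x(j)}=M\chi$. The means for the other rooms are equal to one another, and all the means sum to zero. They are therefore nonpositive.

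The summands of $F_{j,R}$ are independent, lie in $[-1,1]$, and have total variance at most $Md$. Bernstein's inequality and (5) give
$$\Pr\big[|F_{j,R}-\mathbb EF_{j,R}|\ge M\chi/4\big]\le2\exp\Big(-\frac{M\chi^2}{40d}\Big)\le2(2P)^{-6}.$$
Call $j$ *bad* if this event occurs for some $R$. That has probability at most $1/P$. If $j$ is not bad, then $F_{j,x(j)}$ exceeds every other $F_{j,R}$ by at least $M\chi/2\ge\tau$.

*Pinning the exceptions.* There are $2(M+1)Pd$ classes. By Markov's inequality, at most $4(M+1)d$ are bad with probability at least $1/2$. Given this, the probability that exactly the bad classes are pinned, each to its room under $x$ or $y$, is at least
$$2^{-2(M+1)Pd}(2P)^{-4(M+1)d}=2^{-O(Pd)}.$$

*The margin.* Suppose that all these events occur. Place every comparator at home and every counter in her left room.

- Comparators with opposite signs $\theta$ cancel in every carrier's utility, in every room. Unpinned carriers and memory agents therefore lose at least $r\tau$ by moving. Pinned ones cannot move.
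- All forms vanish at $x$, so by (4) comparators lose $r\tau+3$.
- Counters have utility $r\tau+2$ and would receive at most $1/2$ elsewhere. □

### B.4 Soundness

**Lemma B.3.** *Suppose that every assignment falsifies at least $\delta\nu$ clauses. With probability at least $1-7^{-\nu}$, the room game has no 2-stable placement in which twins share a room.*

*Proof.* *Many equations fail.* Fix the labels and one of the $P^{2Pd}$ placements $x$ of the carrier classes, ignoring pins. Each variable block with $\sum_\omega\xi_{g',\omega}=1$ specifies values for its variables. Assign the remaining variables arbitrarily. A clause whose equations all hold is satisfied by this assignment. Hence at least $\delta\nu$ equations have a nonzero integer residual.

*Many forms are large.* Call a pair of rooms *heavy* if at least $\delta\nu/(2P^2)$ failed equations belong to it. Heavy pairs account for at least $\delta\nu/2$ equations, so they have at least $m=\lceil\delta Pd/2\rceil$ forms. Fix $m$ of these forms. By (3), each independently satisfies $|L(x)|\le5\tau$ with probability at most
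$$(5\tau P+1)\sqrt{\frac{2P^2}{\delta\nu}}\le6\sqrt{2/\delta}\;P^{3/2-B}\le P^{2-B}.$$
At least half of them do so with probability at most
$$2^mP^{(2-B)m/2}\le P^{(3-B)m/2}\le P^{-3Pd}.$$
Take a union bound over $x$. With probability at least $1-P^{-Pd}=1-7^{-\nu}$, every $x$ has at least $\delta Pd/4$ forms with $|L(x)|>5\tau$.

*Some counters leave.* Assume this event, and consider a 2-stable placement in which twins share a room. It induces a placement $x$ of the carrier classes. Some left room $R$ has at least $\delta d/4\ge5\tau$ forms with $|L(x)|>5\tau$. For each of them, one choice of $\theta$ makes (4) less than $-4r\tau+3<0$. So at least $5r\tau$ comparators with home $R$ are away.

A counter of $R$ would thus receive at most $r\tau-5r\tau+2<0$ in $R$. Counter $p$ can always obtain at least $1/2$ in $S_p$. All three counters are therefore in spare rooms, where they have nonzero weights only to one another.

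*The cycle.* If every counter $p$ is in $S_p$, any of them gains by moving to $S_{p-1}$. So some counter $p$ is in $S_{p-1}$. Counter $p-1$ must be there too, since otherwise $p$ would move to $S_p$. Counter $p+1$ would get $0$ in $S_p$, so she is in $S_{p+1}$ with utility $1/2$.

Now let $p$ and $p+1$ both move to $S_p$. Their utilities rise from $1$ and $1/2$ to $3/2$ and $1$. This contradicts 2-stability. □

### B.5 Proof of Theorem 4.1

*Choosing $n$.* Put $\bar\varepsilon=\max\{\varepsilon(n),n^{1/3}\}$, $q=n/\bar\varepsilon^2$ and $\bar\Phi(n)=n\ln(1+q)$. Since $(1+n^{1/3})^3\ge1+n$, we have $\Phi\le3\bar\Phi$. The assumption on the growth of $\varepsilon$ gives $\bar\Phi/\log n\to\infty$. Since $\bar\varepsilon$ is nondecreasing, $\bar\Phi(n+1)\le4\bar\Phi(n)$.

Let $c_1>0$ be a small constant, fixed below. Given a Gap-ETH formula of large size $\nu_0$, take the least $n$ with $c_1\bar\Phi(n)\ge\nu_0$. Then
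$$\nu_0\le c_1\bar\Phi\le4\nu_0,\qquad n=2^{o(\nu_0)}.$$

*Choosing the other parameters.* Let $Q=\max\{1,q\}$ and
$$\ell=\ell_0+\Big\lfloor\frac{\log_7Q}{4B+16}\Big\rfloor,\qquad P=7^\ell,\qquad d=\Big\lceil\frac{\nu_0}{\ell P}\Big\rceil,\qquad r=\Big\lceil\frac{3\bar\varepsilon P^{B+3}}{\sqrt d}\Big\rceil.$$
For a constant $C_2$ depending only on $B$ and $\ell_0$, we have
$$P^{2B+8}\le C_2\sqrt Q,\qquad\ln(1+q)\le C_2\ell.$$
If $q\ge1$, then $Q\le n\le\bar\Phi/\ln2$, so in all cases $Q=O(\nu_0)$. For large $\nu_0$, it follows that $d\ge\nu_0/P^2\ge P^{2B}$ and $\nu=\ell Pd\le2\nu_0$. Pad the formula to $\nu$ variables and clauses. In the negative case, every assignment falsifies at least $2\delta\nu_0\ge\delta\nu$ clauses.

*The construction fits into $n$ agents.* We have $rPd\le Pd+3\bar\varepsilon P^{B+4}\sqrt d$. For the first term, $Pd\le2\nu_0/\ell\le2c_1C_2n$. For the second, $\ln(1+q)\le\min\{q,\sqrt q\}$ gives
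$$\bar\varepsilon^2P^{2B+8}d\le2c_1C_2\,n^2\,\frac{\sqrt Q\ln(1+q)}q\le2c_1C_2\,n^2.$$
Choosing $c_1$ small in terms of $C_2$ ensures $n\ge10^8rPd=100Z$. Lemma B.1 therefore produces an $n$-agent game.

*The two cases.* Suppose that the formula is satisfiable, and take $\ell_0\ge8C_1/\gamma$. By Lemma B.2, with probability at least $2^{-2C_1\nu_0/\ell}\ge2^{-\gamma\nu_0/4}$, the game has a partition with
$$\mathrm{Gap}_1\ge\frac{r\tau}{(2P+3)^2}\ge\frac{r\sqrt d}{P^{B+3}}\ge3\bar\varepsilon.$$
Since $k\le\bar\varepsilon$, Observation 1 places this partition in $\mathtt{SNS}_{2\varepsilon,k}$. In the negative case, Lemma B.3 gives $\mathtt{SNS}_{0,2}=\emptyset$ with probability at least $1-7^{-\nu_0}$.

*The contradiction.* Suppose that an algorithm as in the theorem exists. Reduce its error to $4^{-\nu_0}$ by $O(\nu_0)$ repetitions. Run it on $\lceil2^{\gamma\nu_0/2}\rceil$ independently constructed games, and accept if it accepts any of them. This solves the Gap-ETH problem with error $o(1)$ in time
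$$2^{\gamma\nu_0/2+o(\nu_0)}\,e^{12c\nu_0/c_1}.$$
For $c=\gamma c_1/100$, this is $O(2^{\gamma\nu_0})$, a contradiction. The constant $c$ depends only on $\gamma$, $\delta$ and $D_0$. □

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

We recall the learner UCB-LCB-GS of [6]. In round $t$, a pair $e$ observed $T_e$ times has a confidence interval of radius $b_e=\sqrt{2\sigma^2\beta\ln t/T_e}$. The intervals give estimates $G_t^-(\pi)$ and $G_t^+(\pi)$, each computable in $n^{O(k)}$ operations. The learner maximizes each estimate over partitions. If either maximizer has $G_t^-\ge\varepsilon$, it forms that partition and announces existence. Otherwise it forms a partition that reveals a *witness pair* $e$ of the maximizer $\bar\pi$ of $G_t^+$.

We use three facts from [6], which hold however the candidates are chosen, once every pair has been observed.

- The expected number of rounds in which some interval misses its utility is at most $n(n-1)/(\beta-2)$ (Lemma D.1).
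- In every other round, $G_t^-(\pi)\le\mathrm{Gap}_k(\pi)\le G_t^+(\pi)$ for all $\pi$ (Lemma D.2).
- The witness pair satisfies $G_t^+(\bar\pi)-G_t^-(\bar\pi)\le\kappa_nb_e$ (Lemma D.3).

*The learner.* Let epoch $j\ge1$ end at round $T_j=2^{2^j}$. During its first
$$h_j=1+\lceil64\sigma^2(n/\varepsilon)^2\ln(nT_j)\rceil$$
rounds, or throughout the epoch if it is shorter, form the grand coalition and announce non-existence. Average these observations and clip them to $[-1,1]$, obtaining $\hat v$.

Apply Theorem 3.2 to $\hat v$, with margin $\varepsilon/2$ and $\eta=T_j^{-2}$. If $\varepsilon<2$, list all partitions instead. Both choices meet the time bound, since $\Phi(n,\varepsilon/2)\le4\Phi$, and $n^n=e^{O(\Phi)}$ when $\varepsilon<2$. Add $\{N\}$ to the list. For the rest of the epoch, run UCB-LCB-GS on all observations so far, maximizing only over the list.

*Analysis.* A positive announcement made with valid intervals is correct and incurs no regret. This gives the bound on $\mathcal E^\nexists$.

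Now let $\Delta_\star>0$, and let $\pi^\star$ maximize $\mathrm{Gap}_k$. By the subgaussian tail bound, all entries of $\hat v$ are within $\varepsilon/(4n)$ of the truth with probability at least $1-T_j^{-2}$. In that case $\mathrm{Gap}_1(\pi^\star)$ is at least $3\varepsilon/4$ under $\hat v$. The expected number of rounds whose list omits $\pi^\star$ is therefore at most $\sum_j2/T_j=O(1)$.

Consider a witness round with valid intervals and with $\pi^\star$ on the list. Then $G_t^+(\bar\pi)\ge\varepsilon+\Delta_\star$ and $G_t^-(\bar\pi)<\varepsilon$. Hence $\kappa_nb_e>\Delta_\star$, so $T_e<2\kappa_n^2\sigma^2\beta\ln T/\Delta_\star^2$. The round increases $T_e$. As in [6], the first term of $U$ therefore bounds the number of these rounds.

Every epoch begun by time $T$ has $T_j\le T^2$, so $\sum_jh_j$ is bounded by the last term of $U$. Thus at most $U$ rounds, in expectation, have a negative announcement or positive regret. Each costs at most $\Gamma$. □

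### C.2 Proof of Theorem 5.2

Take a game satisfying the promise of Theorem 4.1. It has either $\Delta_\star\ge\varepsilon$ or $\mathtt{SNS}_{0,k}\subseteq\mathtt{SNS}_{0,2}=\emptyset$. Simulate the learner with noiseless feedback for $T=n^{O(1)}$ rounds, with $T$ large enough that the assumed bound is at most $T/10$. Pick a uniform round $t\in[T]$.

Under the error bound, the announcement in round $t$ is correct with probability at least $9/10$.

Under the regret bound, accept exactly when $\pi^t\in\mathtt{SNS}_{0,2}$, which can be checked in polynomial time. This never accepts a negative instance. On a positive instance, a partition outside $\mathtt{SNS}_{0,2}$ has regret greater than $\varepsilon\ge1$, so we accept with probability at least $9/10$.

Either simulation takes time $e^{c\Phi}n^{O(1)}$, contradicting Theorem 4.1. □
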